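\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assume}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Epost}{\mathbb{E}_{\theta\sim\hat\rho_\lambda}}
\newcommand{\Cx}{C_{\rm x}}
\newcommand{\CKC}{C_{K,C}}

\title{A short proof of the oracle inequalities\\
for sparse PAC-Bayesian quantile prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gibbs posterior built from the quantile loss and a scaled Student prior
adapts to unknown sparsity. Mai (2024) showed that, under a Bernstein
condition, its excess risk is at most of order $s^*\log(n\sqrt d/s^*)/n$, in
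expectation and with high probability. This paper gives a short,
self-contained proof of that theorem, with the same hypotheses and tuning
parameters. The normalizing constant of the posterior is bounded using the
largest loss of each observation over a small ball. The posterior density is
then dominated by a product of independent factors, and one Taylor inequality
bounds its mean. No Kullback--Leibler divergence, variational formula, reverse
concentration inequality or union bound is needed. The same computation gives
the slow rate and the bounds for the mean and randomized estimators.
\end{abstract}

\section{Introduction}

Quantile regression \cite{KB} describes a response through its conditional
quantiles. When there are more covariates than observations, it is usually
combined with a sparsity assumption and a penalty, as in \cite{BC}. Mai
\cite{Mai} replaced the penalized estimator by a Gibbs posterior with the
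heavy-tailed prior of Dalalyan and Tsybakov \cite{DT}. For $n$ observations,
$d$ covariates and an $s^*$-sparse optimal predictor, the main result
\cite[Theorem~2]{Mai} bounds the excess risk by a multiple of
$s^*\log(n\sqrt d/s^*)/n$. It holds in expectation, and also with probability
$1-\varepsilon$ after adding a term of order $\log(2/\varepsilon)/n$.

The proof in \cite{Mai} follows the PAC-Bayesian method \cite{Catoni}. The
bound in expectation is deduced from \cite[Theorem~4.3]{Alquier}. The bound in
probability has a separate proof: Bernstein's inequality and the
Donsker--Varadhan formula are used to pass from the risk to the empirical risk,
they are used again to pass back, and a union bound joins the two events. Both
parts rely on imported estimates, going back to \cite{DT}, for the second
moment and the Kullback--Leibler divergence of a shifted and truncated prior.
The recent general bound of Wang and Yang \cite{WY} also combines two
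PAC-Bayesian inequalities in opposite directions. The inequality of Zhang
\cite{Zhang}, developed further by Gr\"unwald and Mehta \cite{GM}, treats
expectation and probability together, but it leaves a data-dependent complexity
term that needs its own estimate.

Another line of work, in the tradition of \cite{GGV}, writes posterior
probabilities as ratios; see \cite{BPY} for fractional posteriors and \cite{SM}
for Gibbs posteriors. An exponential moment controls the numerator, while
Chebyshev's inequality controls the denominator outside an exceptional event.
This again takes two probabilistic estimates, and Chebyshev's inequality does
not give a logarithmic dependence on $\varepsilon$.

Our observation is that one estimate is enough. Let $\ell_i(\theta)$ be the
loss of $\theta$ on the $i$th observation, and let $M_i$ be its maximum over a
small ball $B$ around the optimal predictor. For every sample, the Gibbs
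posterior $\hat\rho_\lambda$ with prior $\pi$ satisfies
\[
\hat\rho_\lambda(\theta)\le\frac{\pi(\theta)}{\pi(B)}
\prod_{i=1}^n e^{(\lambda/n)[M_i-\ell_i(\theta)]}.
\]
There is no random denominator on the right, and the factors are independent
and identically distributed. It remains to bound the mean of one factor and the
number $\pi(B)$. Each takes a few lines, and no result from the literature is
invoked.

The ingredients have precedents. Taking an extremum over a small ball, one
observation at a time, is the device of Wald's consistency proof \cite{Wald}
and of bracketing arguments. Lower bounds on a posterior denominator without an
exceptional event are known in particular models \cite{MW,RS}. Reading both
kinds of risk bound from one exponential moment is the viewpoint of
\cite{Zhang,GM}. Our estimate of $\pi(B)$ is the calculation of \cite{DT},
rewritten for the mass of a ball instead of a divergence. The contribution here
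is to place the local maximum $M_i$ inside the exponential moment, which makes
the second half of the usual argument unnecessary.

Section~\ref{sec:model} recalls the estimator, and Section~\ref{sec:theory}
states the risk bounds with explicit constants. Section~\ref{sec:conclusion}
discusses the scope of the argument. Appendix~\ref{sec:proofs} contains the
complete proofs.

\section{Model and method}\label{sec:model}

{\bf Notations:} We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ and
$\|\cdot\|_\infty$ for the $\ell_1$ and maximum norms, and $\|\cdot\|_0$ for
the number of nonzero coordinates. We put $\log_+x=\max(\log x,0)$. A
distribution on $\mathbb R^d$ and its Lebesgue density share the same symbol.

\subsection{Problem statement}

The data $(Y_i,X_i)$, $1\le i\le n$, are independent copies of a pair
$(Y,X)\in\mathbb R\times\mathbb R^d$. For a level $\tau\in(0,1)$, the quantile
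loss
\[
\ell_\tau(y,x)=\max\{\tau(y-x),\,(1-\tau)(x-y)\}
\]
is convex and $1$-Lipschitz in $x$. Set
\[
\ell_i(\theta)=\ell_\tau(Y_i,X_i^\top\theta),\qquad
r_n(\theta)=\frac1n\sum_{i=1}^n\ell_i(\theta),\qquad
R(\theta)=\E\,\ell_1(\theta).
\]
Let $\theta^*$ minimize $R$ over $\mathbb R^d$. The quantity of interest is the
excess risk
\[
\Delta(\theta)=R(\theta)-R(\theta^*)\ge0 .
\]
As in \cite{Mai}, the sparsity $s^*=\|\theta^*\|_0$ satisfies $s^*<n<d$, and
$s^*\ge1$ so that the rates are defined.

\subsection{The sparse Gibbs posterior}

Fix $C_1,\varsigma,\lambda>0$ and let $\Theta=\{\theta:\|\theta\|_1\le C_1\}$.
The prior and the Gibbs posterior are
\begin{equation}\label{eq:gibbs}
\pi(\theta)\propto\mathbf 1_\Theta(\theta)\prod_{j=1}^d(\varsigma^2+\theta_j^2)^{-2},
\qquad
\hat\rho_\lambda(\theta)=
\frac{e^{-\lambda r_n(\theta)}\,\pi(\theta)}{\int e^{-\lambda r_n}\,{\rm d}\pi}.
\end{equation}
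The mean estimator is $\hat\theta=\int\theta\,\hat\rho_\lambda({\rm d}\theta)$.

\section{Theoretical guarantee}\label{sec:theory}

\subsection{Assumptions}

All hypotheses are those of \cite{Mai}.

\begin{assume}\label{as:moment}
$\E\|X\|\le\Cx$ for some constant $\Cx>0$.
\end{assume}

\begin{assume}\label{as:bernstein}
For some $K>0$ and all $\theta\in\Theta$,
$\ \E|X^\top(\theta-\theta^*)|^2\le K\Delta(\theta)$.
\end{assume}

Assumption~\ref{as:bernstein} is the Bernstein condition, and only the fast
rate uses it. The following conditions are in force throughout. First, the loss
is bounded on the data and the parameter set: for some $C>0$, almost surely,
\begin{equation}\label{eq:bounded}
0\le\ell_i(\theta)\le C\qquad\text{for all }\theta\in\Theta .
\end{equation}
Second, the scale of the prior and the optimal predictor satisfy
\begin{equation}\label{eq:tuning}
\varsigma=(\Cx n\sqrt d)^{-1},\qquad \|\theta^*\|_1\le C_1-2d\varsigma .
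\end{equation}

\subsection{Main results}

Put
\[
A=s^*\log\frac{n\sqrt d}{s^*},\qquad
L=4s^*\log\frac{C_1}{\varsigma s^*}+\log\frac43,\qquad
c_0=5+8\log_+(C_1\Cx).
\]
Here $L>0$, because $C_1\ge2d\varsigma$. Moreover
$L=4A+4s^*\log(C_1\Cx)+\log\frac43$, and $n\sqrt d/s^*\ge\sqrt3>\sqrt e$. Hence
\begin{equation}\label{eq:LA}
1\le s^*\le2A\qquad\text{and}\qquad L\le c_0A .
\end{equation}

\subsubsection{Slow rates}

The first result is \cite[Theorem~1]{Mai}.

\begin{theorem}\label{th:slow}
Suppose that Assumption~\ref{as:moment}, \eqref{eq:bounded} and
\eqref{eq:tuning} hold. Let $\lambda=\sqrt n$ and $\mathcal C_1=c_0+2C^2+12$.
Then
\[
\E\,\Epost\Delta(\theta)\le\mathcal C_1\,\frac{s^*\log(n\sqrt d/s^*)}{\sqrt n}.
\]
For each $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,
\[
\Epost\Delta(\theta)\le
\mathcal C_1\,\frac{s^*\log(n\sqrt d/s^*)+\log(1/\varepsilon)}{\sqrt n}.
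\]
\end{theorem}

\subsubsection{Fast rates}

The next result is the main theorem, \cite[Theorem~2]{Mai}. Write
$\CKC=\max(2K,C)$.

\begin{theorem}\label{th:fast}
Suppose that Assumptions~\ref{as:moment} and~\ref{as:bernstein},
\eqref{eq:bounded} and \eqref{eq:tuning} hold. Let $\lambda=n/\CKC$ and
$\mathcal C_2=2c_0\CKC+24$. Then
\[
\E\,\Epost\Delta(\theta)\le\mathcal C_2\,\frac{s^*\log(n\sqrt d/s^*)}{n}.
\]
For each $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,
\[
\Epost\Delta(\theta)\le
\mathcal C_2\,\frac{s^*\log(n\sqrt d/s^*)+\log(1/\varepsilon)}{n}.
\]
\end{theorem}

As in \cite{Mai}, the constant $\mathcal C_2$ depends only on $K$, $C$, $C_1$
and $\Cx$. The following consequence contains Corollaries~1 and~2 and
Proposition~1 of that paper.

\begin{cor}\label{cor}
In Theorems~\ref{th:slow} and~\ref{th:fast}, $\Epost\Delta(\theta)$ may be
replaced by $\Delta(\hat\theta)$. It may also be replaced by $\Delta(\theta)$
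for a single draw $\theta\sim\hat\rho_\lambda$, in which case expectation and
probability refer jointly to the data and the draw.
\end{cor}

\begin{rmk}
The proofs use \eqref{eq:bounded} only through
$|\ell_i(\theta)-\ell_i(\theta')|\le C$ for $\theta,\theta'\in\Theta$, as is
common for such bounds (see \cite{GM}). They therefore also cover any
integrable response when $\|X\|_\infty\le m$ almost surely, with $C=2mC_1$.
\end{rmk}

\section{Conclusion}\label{sec:conclusion}

The slow and fast rates of \cite{Mai}, in expectation and in probability, all
follow from one pointwise bound on the expected posterior density and one
estimate of prior mass. The argument uses the explicit form of the Gibbs
posterior, and it uses the Lipschitz property to control the largest loss over
a ball. It therefore does not replace general PAC-Bayesian inequalities, which
apply to arbitrary data-dependent distributions such as variational
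approximations. The theorems above do not need that generality.

\appendix
\section{Proofs}\label{sec:proofs}

Throughout, let
\[
t=\frac\lambda n,\qquad
v(\theta)=\E\big[(\ell_1(\theta)-\ell_1(\theta^*))^2\big],\qquad
B=\{\theta:\|\theta-\theta^*\|\le2\varsigma\sqrt d\}.
\]
Every $\theta\in B$ has $\|\theta-\theta^*\|_1\le2d\varsigma$, so
$B\subset\Theta$ by \eqref{eq:tuning}.

For each theorem, the two lemmas of Section~\ref{sec:lemmas} will give
numbers $\gamma,h>0$ such that
\begin{equation}\label{eq:moment}
\E\,\Epost e^{\gamma\Delta(\theta)}\le e^{h}.
\end{equation}
By Markov's inequality, $\Epost e^{\gamma\Delta(\theta)}\le e^h/\varepsilon$
with probability at least $1-\varepsilon$. Jensen's inequality turns these two
statements into
\begin{equation}\label{eq:both}
\E\,\Epost\Delta(\theta)\le\frac h\gamma,\qquad
\mathbb P\Big(\Epost\Delta(\theta)\le\frac{h+\log(1/\varepsilon)}{\gamma}\Big)
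\ge1-\varepsilon .
\end{equation}

\subsection{Proof for slow rate}

\begin{proof}[\bf Proof of Theorem~\ref{th:slow}]
We check \eqref{eq:moment} with $\gamma=\sqrt n$ and $h=L+C^2+6$. If
$C>\sqrt n$, it holds because $\sqrt n\,\Delta\le\sqrt n\,C\le C^2$ on
$\Theta$. Otherwise $tC\le1$. Since $\lambda t=1$, $t\le1$ and $v\le C^2$,
Lemmas~\ref{lem:density} and~\ref{lem:mass} give
\[
e^{\sqrt n\,\Delta(\theta)}\,\E\hat\rho_\lambda(\theta)\le e^{L+C^2+6}\,\pi(\theta),
\qquad\theta\in\Theta .
\]
Integrating in $\theta$ gives \eqref{eq:moment}, by Tonelli's theorem. The
result follows from \eqref{eq:both}, since $h\le\mathcal C_1A$ by
\eqref{eq:LA} and $\mathcal C_1\ge1$.
\end{proof}

\subsection{Proof for fast rate}

\begin{proof}[\bf Proof of Theorem~\ref{th:fast}]
Here $tC\le1$ and $tK\le1/2$. The Lipschitz property and
Assumption~\ref{as:bernstein} give
$t\,v(\theta)\le tK\Delta(\theta)\le\Delta(\theta)/2$. By
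Lemmas~\ref{lem:density} and~\ref{lem:mass},
\[
e^{\lambda\Delta(\theta)/2}\,\E\hat\rho_\lambda(\theta)\le e^{L+6t}\,\pi(\theta),
\qquad\theta\in\Theta .
\]
Integrating in $\theta$ gives \eqref{eq:moment} with $\gamma=\lambda/2$ and
$h=L+6t$. The result follows from \eqref{eq:both}, because \eqref{eq:LA} gives
\[
\frac h\gamma=\frac{2\CKC L+12}{n}\le\frac{\mathcal C_2A}{n},
\qquad\text{and}\qquad
\frac1\gamma=\frac{2\CKC}{n}\le\frac{\mathcal C_2}{n}.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor}]
Convexity gives $\Delta(\hat\theta)\le\Epost\Delta(\theta)$. For a single draw,
the expectation is unchanged, and the bound in probability is Markov's
inequality applied to \eqref{eq:moment} under the joint law.
\end{proof}

\subsection{Lemmas}\label{sec:lemmas}

\begin{lemma}[Expected posterior density]\label{lem:density}
Under Assumption~\ref{as:moment}, if $tC\le1$, then for every $\theta\in\Theta$,
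\[
\E\hat\rho_\lambda(\theta)\le\frac{\pi(\theta)}{\pi(B)}
\exp\{-\lambda\Delta(\theta)+\lambda t\,v(\theta)+6t\}.
\]
\end{lemma}

\begin{proof}
Let $M_i=\max_{\theta'\in B}\ell_i(\theta')$, a continuous function of
$(Y_i,X_i)$. By the Lipschitz property and \eqref{eq:tuning},
\[
\E[M_1-\ell_1(\theta^*)]\le2\varsigma\sqrt d\;\E\|X\|\le2/n .
\]
Restricting the integral to $B$ shows that the denominator in \eqref{eq:gibbs}
is at least $\pi(B)e^{-t\sum_iM_i}$. By independence,
\begin{equation}\label{eq:product}
\E\hat\rho_\lambda(\theta)\le\frac{\pi(\theta)}{\pi(B)}
\Big(\E\,e^{t[M_1-\ell_1(\theta)]}\Big)^n .
\end{equation}
Put $a=t[\ell_1(\theta^*)-\ell_1(\theta)]$ and $b=t[M_1-\ell_1(\theta)]$. Since
$\theta^*\in B\subset\Theta$ and $tC\le1$, we have $-1\le a\le b\le1$ almost
surely. On $[-1,1]$ the exponential is $3$-Lipschitz and satisfies
$e^x\le1+x+x^2$. Therefore
\[
\E e^b\le\E[1+a+a^2+3(b-a)]\le1-t\Delta(\theta)+t^2v(\theta)+6t/n .
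\]
Apply $1+x\le e^x$ and substitute into \eqref{eq:product}.
\end{proof}

\begin{lemma}[Prior mass, after \cite{DT}]\label{lem:mass}
We have $\pi(B)\ge e^{-L}$.
\end{lemma}

\begin{proof}
Let $q$ be the probability density on all of $\mathbb R^d$ proportional to
$\prod_j(\varsigma^2+u_j^2)^{-2}$. Then $\pi\ge q$ on $\Theta$. Each coordinate
has second moment $\varsigma^2$ under $q$, because the substitution
$x\mapsto1/x$ gives
$\int_0^\infty x^2(1+x^2)^{-2}{\rm d}x=\int_0^\infty(1+x^2)^{-2}{\rm d}x$.
Markov's inequality for $\|u\|^2$ shows that the centred ball $B-\theta^*$ has
$q$-mass at least $3/4$.

By the triangle inequality in the plane,
\[
\sqrt{\varsigma^2+(u_j+\theta_j^*)^2}\le\sqrt{\varsigma^2+u_j^2}+|\theta_j^*|
\le\Big(1+\frac{|\theta_j^*|}{\varsigma}\Big)\sqrt{\varsigma^2+u_j^2}.
\]
The arithmetic--geometric mean inequality over the $s^*$ nonzero coordinates,
and then $\varsigma s^*+\|\theta^*\|_1\le C_1$, give
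\[
\frac{q(u)}{q(u+\theta^*)}
\le\prod_{j:\,\theta_j^*\ne0}\Big(1+\frac{|\theta_j^*|}{\varsigma}\Big)^4
\le\Big(1+\frac{\|\theta^*\|_1}{\varsigma s^*}\Big)^{4s^*}
\le\Big(\frac{C_1}{\varsigma s^*}\Big)^{4s^*}.
\]
Hence
\[
\pi(B)\ge\int_{B-\theta^*}q(u+\theta^*)\,{\rm d}u
\ge\frac34\Big(\frac{C_1}{\varsigma s^*}\Big)^{-4s^*}=e^{-L}.\qedhere
\]
\end{proof}

\end{document}
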